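\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rek}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EA}{\mathcal{E}_A}
\newcommand{\EB}{\mathcal{E}_B}
\newcommand{\hB}{\widehat{B}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Iterated Block Matrices with Linear Patterns]{Distribution of Eigenvalues of Iterated Block Matrices with Linear Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $d$-disco is the random matrix obtained from an $N\times N$ matrix $A$ by applying $d$ times the operation $D\mapsto\left[\begin{smallmatrix}D&B\\B&D\end{smallmatrix}\right]$, with a fresh $B$ at each step. Blackwell et al.\ stated that for arbitrary structured ensembles its spectral measure has a universal limit $\mu_d$, and that $\mu_d$ tends to the limiting measure $\mu_B$ of the $B$ ensemble as $d\to\infty$. We strengthen the first assertion and correct the second for ensembles with \emph{linear patterns}, a class that contains the Wigner, Toeplitz, Hankel, palindromic Toeplitz and block circulant matrices.

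For any two such ensembles, the spectral measure approaches $\mu_d$ as the size $2^dN$ grows, uniformly in $d$. Finite variance suffices for convergence in probability, and a finite fourth moment for almost sure convergence. The $\mu_d$ converge at rate $2^{-d}$, in general optimal, to a measure $\mu_\infty$ which need not be $\mu_B$ and is not determined by it. Either both measures have bounded support or both have Gaussian tails. In the first case we give a necessary and sufficient condition for $\mu_\infty=\mu_B$. In the second we prove $\mu_\infty\neq\mu_B$ for all periodic ensembles of Toeplitz or Hankel type, and leave the remaining linear patterns open. We also disprove both inequalities in the moment conjecture of Blackwell et al.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{History}

When the entries of a large real symmetric matrix are independent, its normalized eigenvalues follow Wigner's semicircle law. Forcing entries to repeat produces other limits. Bryc--Dembo--Jiang \cite{BDJ} and Hammond--Miller \cite{HM} found a limit of unbounded support for Toeplitz matrices, and \cite{BDJ} did the same for Hankel matrices. Massey--Miller--Sinsheimer \cite{MMS} obtained the Gaussian for palindromic symmetric Toeplitz (PST) matrices, and Kolo\u{g}lu--Kopp--Miller \cite{KKM} treated block circulant matrices. Bose and Sen \cite{BS} placed the moment method for such patterns in a common framework. Joint convergence of independent matrices of one common size with classical patterns is due to Bose--Hazra--Saha \cite{BHS} and Basu--Bose--Ganguly--Hazra \cite{BBGH}.

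Looking for a matrix analogue of Rankin--Selberg convolution, Blackwell, Borade, Devlin, Luntzlara, Ma, Miller, Wang and Xu \cite{BBD} combined two ensembles $\EA$ and $\EB$ by the recursion
\begin{equation}\label{eq:disco}
\D_0\ =\ A,\qquad \D_d\ =\ \begin{bmatrix}\D_{d-1}&B_d\\ B_d&\D_{d-1}\end{bmatrix}.
\end{equation}
Here $A\in\EA$ has size $N$, $B_d\in\EB$ has size $2^{d-1}N$, and all are independent. They call $\D_d$ the $d$-disco. Their main theorem \cite[Theorem 1.6]{BBD} is stated for arbitrary structured ensembles whose entries have all moments. It asserts that $\D_d$ has a universal limiting measure for each $d$, and that these measures tend to the limiting measure of $\EB$ as $d\to\infty$.

A sequel with Bose and Mukherjee \cite[Theorem 1.7]{BBB} treats the case where $A$ is PST and the $B_d$ are Wigner. It identifies the limit as the free convolution of a Gaussian and a semicircle, and confirms both assertions in that case. Fluctuations of linear statistics of the disco are studied in \cite{KMS}. We know of no earlier work that determines the limit $d\to\infty$ when $\EB$ is one of the classical patterned ensembles.

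For those ensembles the second assertion turns out to be false. Its proof relies on \cite[Theorem 6.1]{BBD}, according to which the disco of two ensembles with the same limit again has that limit. Mixed moments, however, depend on how the two patterns sit relative to each other, and the disco contains the pattern of $\EB$ at every dyadic scale. We find the measure that results and compare it with that of $\EB$.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\N=\{1,2,\dots\}$, and $M_k(\nu)$ for the $k$\textsuperscript{th} moment of a measure $\nu$. For an $n\times n$ matrix $U$ we put $\tau U=n^{-1}\Tr U$ and $\|U\|_2^2=\tau(UU^T)$.

Fix a distribution $p$ with mean $0$ and variance $1$. A \emph{pattern} of size $n$ is an equivalence relation $\sim$ on $[n]^2$ with $(x,y)\sim(y,x)$. It defines a random symmetric matrix, in which each class is filled with its own independent sample from $p$. Let
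\[
R_n\ =\ \{(x,y,x',y')\in[n]^4:\ (x,y)\sim(x',y')\}.
\]

\begin{defi}[Linear ensemble]\label{def:linear}
Let $m\mid Q$ be positive integers. A \emph{cell} is the set of $(x,y,x',y')\in[n]^4$ cut out by
\begin{enumerate}
\item one equation $\pm x\pm y\pm x'\pm y'=\gamma n+\delta$, with $\gamma Q\in m\Z$ and $\delta\in\Z$;
\item finitely many affine inequalities in $x,y,x',y',n$ with rational coefficients;
\item prescribed residues of $x,y,x',y'$ modulo $m$.
\end{enumerate}
An ensemble with one pattern for each $n\in Q\N$ is \emph{linear} if, for all large $n$, $R_n$ is the union of a finite list of cells whose defining data do not depend on $n$.
\end{defi}

Two inequalities can express an equality, so the Wigner ensemble is linear. So are centrosymmetric matrices, highly palindromic Toeplitz matrices, and fixed symmetric arrays of repeated Wigner blocks. The following family contains the other classical examples.

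\begin{defi}[Periodic ensemble]\label{def:periodic}
Let $c_n=\gamma n+\delta$, with $\gamma>0$, $\gamma Q\in m\Z$ and $\delta\in m\Z$. The periodic ensemble of \emph{Toeplitz type} has, for large $n$, $(x,y)\sim(x',y')$ exactly when one of the following holds:
\begin{align}
x-y&\equiv x'-y' \pmod{c_n}\quad\text{and}\quad x\equiv x'\pmod m,\label{eq:T1}\\
x-y&\equiv y'-x' \pmod{c_n}\quad\text{and}\quad x\equiv y'\pmod m.\label{eq:T2}
\end{align}
The periodic ensemble of \emph{Hankel type} has, for large $n$, $(x,y)\sim(x',y')$ exactly when $x+y\equiv x'+y'\pmod{c_n}$ and $x$ is congruent to $x'$ or $y'$ modulo $m$.
\end{defi}

For $m=1$, the period $c_n=2n$ gives the Toeplitz and Hankel matrices, $c_n=n$ gives the symmetric circulant and reverse circulant matrices, and Toeplitz type with $c_n=n-1$ gives the PST matrices. In all these cases $Q=1$. Larger $m$ gives the $m$-block Toeplitz, Hankel and circulant matrices.

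Given linear ensembles $\EA$ and $\EB$, we choose $m$ and $Q$ valid for both, and \emph{$N$ always ranges over $Q\N$}. In a cell $y'$ is determined by $x,y,x'$. Hence there is a constant $\Delta$ such that no variable occurs more than $\Delta$ times in a row of any matrix of either ensemble; this is Property B of \cite{BS}.

We write $\hB(n)$ for the matrix of size $n$ from $\EB$ divided by $\sqrt n$, and $\mu_B$ for its limiting spectral measure, which exists by Section \ref{sec:conv}. Finally, $\mu_{\D_d}$ is the empirical spectral measure of
\[
X\ =\ \D_d/\sqrt n,\qquad n\ =\ 2^dN.
\]

\subsection{Main Results}

\begin{thm}\label{thm:main}
Let $\EA$ and $\EB$ be linear. There are symmetric probability measures $\mu_1,\mu_2,\dots$ and $\mu_\infty$, independent of $p$ and determined by the moments \eqref{eq:moments}, with the following properties.
\begin{enumerate}
\item The L\'evy distance between $\mu_{\D_d}$ and $\mu_d$ tends to $0$ in probability as $2^dN\to\infty$, however $d$ and $N$ vary. If $p$ has a finite fourth moment, it tends to $0$ almost surely, for any coupling of the matrices belonging to different pairs $(N,d)$.
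\item The measure $\mu_\infty$ depends only on the patterns of $\EB$, and for every $f\in C^2(\mathbb R)$ with bounded second derivative,
\begin{equation}\label{eq:rate}
\left|\int f\,d\mu_d-\int f\,d\mu_\infty\right|\ \le\ 2^{-d}\,\|f''\|_\infty .
\end{equation}
\end{enumerate}
In particular, $\mu_{\D_d}\to\mu_\infty$ weakly in probability whenever $d\to\infty$, even if $N$ is fixed.
\end{thm}

We next compare $\mu_\infty$ with $\mu_B$. Say that $\nu$ has \emph{Gaussian tails} if there are $c,C>0$ with $e^{-Ct^2}\le\nu(|x|>t)\le e^{-ct^2}$ for all large $t$. Say that $\EB$ has \emph{no local repetition} if, for each fixed $h\ge1$, only $o(n^2)$ positions satisfy $(x,y)\sim(x+h,y)$.

\begin{thm}\label{thm:dich}
Let $\EA$ and $\EB$ be linear.
\begin{enumerate}
\item If the patterns of $\EB$ satisfy $|R_n|=o(n^3)$, then $\mu_B$ and $\mu_\infty$ have bounded support. Otherwise $\mu_B$, $\mu_\infty$ and every $\mu_d$ have Gaussian tails.
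\item The measure $\mu_\infty$ is the semicircle if and only if $\mu_B$ is.
\item Suppose $\mu_B$ has bounded support. Then $\mu_\infty=\mu_B$ if and only if, for Gaussian entries,
\begin{equation}\label{eq:selfsim}
\lim_{n\to\infty}\big\|\E[\hB(2n)^{2k}]-I_2\otimes\E[\hB(n)^{2k}]\big\|_2\ =\ 0\qquad\text{for all }k\ge1.
\end{equation}
If in addition $\EB$ has no local repetition, this happens if and only if $\mu_B$ is the semicircle.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:periodic}
For every periodic ensemble $\EB$ we have $\mu_\infty\ne\mu_B$. More precisely, $M_6(\mu_\infty)<M_6(\mu_B)$ for Hankel type with $\gamma\ge1$, and $M_4(\mu_\infty)<M_4(\mu_B)$ in all other cases.
\end{thm}

Table \ref{tab} lists some exact values. A PST matrix is a symmetric circulant with one extra row and column, and both ensembles have Gaussian limits. Their measures $\mu_\infty$ nevertheless differ.

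\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
$\EB$ & $M_4(\mu_B)$ & $M_4(\mu_\infty)$\\ \hline
Toeplitz & $8/3$ & $22/9$\\ \hline
PST & $3$ & $23/9$\\ \hline
Symmetric circulant & $3$ & $24/9$\\ \hline
$m$-block circulant & $2+1/m^2$ & $2+2/(3m^2)$\\ \hline
\end{tabular}
\medskip
\caption{Fourth moments of $\mu_B$ and $\mu_\infty$.}\label{tab}
\end{table}

It was conjectured in \cite[Conjecture 8.1]{BBD} and \cite[Conjecture 4.1]{BBB} that each moment of $\mu_1$ lies between the corresponding limiting moments of $\EA$ and $\EB$. Our computations settle this as well.

\begin{cor}\label{cor:examples}\
\begin{enumerate}
\item If $\EA$ and $\EB$ are both PST, then
\[
M_4(\mu_d)\ =\ \tfrac{23}{9}+\tfrac23\,2^{-d}+\tfrac49\,4^{-d},
\]
and the order $2^{-d}$ in \eqref{eq:rate} is attained by a fixed $f$.
\item Both inequalities of the moment conjecture fail for the fourth moment.
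\item There is a pair of patterned ensembles, one of them not linear, with Property B and Gaussian limits, for which $\mu_{\D_1}$ has no limit.
\end{enumerate}
\end{cor}

The proofs use the method of moments. In Section \ref{sec:comb} we split the disco into one summand for each scale and color the chords of a pairing by scales. The cells of a linear pattern then lead to the incidence matrix of a signed graph, from which we deduce that every colored pairing has a limiting weight. Section \ref{sec:conv} proves Theorem \ref{thm:main}. Sections \ref{sec:high} and \ref{sec:bounded} prove Theorem \ref{thm:dich}; the main step expresses a difference of moments as a variance over scales. Section \ref{sec:periodic} proves Theorem \ref{thm:periodic} and Corollary \ref{cor:examples}. Section \ref{sec:future} describes the case that remains open.

\section{Combinatorics of the Moments}\label{sec:comb}

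Except in Section \ref{sec:prob}, all entries are standard Gaussian.

\subsection{Levels and Colored Pairings}

Let $\sigma=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $n_j=n/2^j$. Define independent $n\times n$ matrices
\[
Y_0=\hB(n),\qquad Y_j=I_{2^{j-1}}\otimes\sigma\otimes\hB(n_j)\quad(j\ge1),\qquad Y_*=I_{2^d}\otimes A/\sqrt N .
\]
We call the subscripts \emph{levels}, and set $n_*=N$, $\alpha_j=2^{-j}$ and $\alpha_*=2^{-d}$. Unwinding \eqref{eq:disco} gives
\begin{equation}\label{eq:levels}
X\ =\ \sum_{j\in\{1,\dots,d,*\}}\sqrt{\alpha_j}\,Y_j ,
\end{equation}
and the $\alpha_j$ in this sum add up to $1$. Level $j$ divides $[n]$ into blocks of length $n_j$. The position of an index within its block is its \emph{local coordinate}.

Let $\pi$ be a pairing of $[2k]$, whose pairs we call chords. A \emph{coloring} $\chi$ assigns a level to each chord. Give each chord $a$ its own independent copy of $Y_{\chi(a)}$, place that copy at both positions of $a$, and let $W(\pi,\chi)$ be the expectation of the product of the $2k$ matrices. Thus the $(x_0,x_{2k})$ entry of $W(\pi,\chi)$ is $\prod_a n_{\chi(a)}^{-1}$ times the number of paths $x_0,x_1,\dots,x_{2k}$ such that, for every chord $a=\{s,t\}$, the steps $(x_{s-1},x_s)$ and $(x_{t-1},x_t)$ carry the same variable of $Y_{\chi(a)}$. By Wick's formula,
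\begin{equation}\label{eq:wick}
\E[X^{2k}]\ =\ \sum_\pi\ \sum_{\chi:\pi\to\{1,\dots,d,*\}}\alpha(\chi)\,W(\pi,\chi),\qquad \alpha(\chi)=\prod_{a\in\pi}\alpha_{\chi(a)} .
\end{equation}

Along a path, the first step of a chord $a$ can be taken in $n_{\chi(a)}$ ways and the second in at most $\Delta$ ways. The nonnegative matrix $W(\pi,\chi)$ therefore has row sums at most $\Delta^k$, and likewise column sums. In operator norm,
\begin{equation}\label{eq:norm}
\|W(\pi,\chi)\|\ \le\ \Delta^k .
\end{equation}

\subsection{Existence of the Weights}

Limits of counts of this kind were interpreted as volumes in \cite{BDJ}. The next lemma does so for all linear patterns and all scales at once.

\begin{lem}\label{lem:weights}
Fix $\pi$ and $\chi$. Let $J$ be at least every numerical level used by $\chi$; if $\chi$ uses $*$, fix $d=J$. Then $w(\pi,\chi)=\lim\tau W(\pi,\chi)$ exists as $n\to\infty$ through the multiples of $2^JQ$.
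\end{lem}

\begin{proof}
Write $n=2^JQs$. The coincidences of $Y_j$ form a fixed number of translates of $R_{n_j}$, by vectors whose coordinates are multiples of $n_j$, and $m\mid n_j$. They are therefore a finite union of cells, each with an equation whose right side is $gs+\delta$ with $g\in m\Z$. A nonempty intersection of cells is a cell. By inclusion--exclusion it suffices to fix one cell for each chord, and to show that the number of closed paths $\mathbf x=(x_1,\dots,x_{2k})$ obeying these cells, divided by $s^{k+1}$, converges.

The $k$ equations form a system
\[
H\mathbf x\ =\ s\mathbf g+\boldsymbol\delta,\qquad \mathbf g\in m\Z^k,\quad\boldsymbol\delta\in\Z^k,
\]
with rows indexed by chords. The variable $x_i$ occurs only in steps $i$ and $i+1$, read cyclically. If these belong to chords $a$ and $b$, possibly equal, its column is $\pm\mathbf e_a\pm\mathbf e_b$. Regard this column as an edge from $a$ to $b$. The resulting graph on the chords is connected, so it has a spanning tree. Changing the signs of some rows, we may assume that every column in the tree has the form $\pm(\mathbf e_a-\mathbf e_b)$. These $k-1$ columns generate the lattice $Z$ of integer vectors with coordinate sum $0$.

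If some other column lies outside $Z$, then $H$ has rank $k$, there are $O(s^k)$ solutions, and the limit is $0$. Otherwise $H\Z^{2k}=Z$. For large $s$ there is then no solution unless both $\mathbf g$ and $\boldsymbol\delta$ lie in $Z$. If they do, choose integer vectors with $H\mathbf u=\mathbf g/m$ and $H\mathbf v=\boldsymbol\delta$. The integer solutions are
\[
\mathbf x\ =\ ms\,\mathbf u+\mathbf v+\mathbf z,\qquad \mathbf z\in K=\Z^{2k}\cap\ker H,
\]
and $K$ is a lattice of rank $k+1$.

The residue conditions confine $\mathbf z$ to a union of cosets of $mK$ that does not depend on $s$. Each inequality, including $1\le x_i\le n$, becomes $\phi(\mathbf z)\le\beta s+\beta'$ with $\phi$ linear. If $\phi$ vanishes on $K$, the inequality is true for all large $s$ or false for all large $s$. The remaining inequalities define the dilate by $s$ of a fixed bounded polytope, up to points within distance $O(1)$ of finitely many hyperplanes. The number of points of each coset in this region, divided by $s^{k+1}$, converges as a Riemann sum.
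\end{proof}

Put $V=\E[\hB(n)^2]$, so that $V_{xx'}=n^{-1}\#\{y:(x,y)\sim(x',y)\}$. Its entries lie in $[0,1]$ and its diagonal entries equal $1$.

\begin{lem}\label{lem:basic}\
\begin{enumerate}
\item The weight $w(\pi,\chi)$ is unchanged by rotating the colored pairing. If $\chi$ does not use $*$, it is also unchanged by adding $1$ to every level.
\item If $\|V-I\|_2\to0$, then $w(\pi,\chi)=1$ for every noncrossing $\pi$ and every $\chi$ not using $*$. The level $*$ is allowed if $\EA$ satisfies the same hypothesis.
\end{enumerate}
\end{lem}

\begin{proof}
Rotation invariance is cyclicity of the trace. Doubling the size and raising each level by one replaces $Y_j$ by $I_2\otimes Y_j$ for $j\ge1$, and $Y_0$ by $\sigma\otimes Y_0$. Since $\sigma$ occurs an even number of times, $W$ is replaced by $I_2\otimes W$. This proves (1).

A noncrossing pairing has a chord joining neighbors, say of level $j$. Then $\tau W=\tau(\E[Y_j^2]\,W')$, where $W'$ belongs to a noncrossing pairing with $k-1$ chords. By \eqref{eq:norm} this is within $\Delta^{k-1}\|\E[Y_j^2]-I\|_2=o(1)$ of $\tau W'$. Induction gives (2).
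\end{proof}

\section{Convergence of the Moments and Distributions}\label{sec:conv}

\subsection{Determination of the Moments}

We define measures by declaring their odd moments to be $0$ and setting
\begin{equation}\label{eq:moments}
\begin{split}
M_{2k}(\mu_d)\ &=\ \sum_\pi\ \sum_{\chi:\pi\to\{1,\dots,d,*\}}\alpha(\chi)\,w(\pi,\chi),\\
M_{2k}(\mu_\infty)\ &=\ \sum_\pi\ \sum_{\chi:\pi\to\N}\alpha(\chi)\,w(\pi,\chi),\qquad
M_{2k}(\mu_B)\ =\ \sum_\pi w(\pi,0).
\end{split}
\end{equation}
Thus $\mu_\infty$ arises by giving the chords independent geometric levels, while $\mu_B$ arises by giving them all the same level. We now check that these measures exist.

The odd moments $\E\tau X^{2k+1}$ vanish. For fixed $d$, \eqref{eq:wick} and Lemma \ref{lem:weights} show that $\E\tau X^{2k}$ tends to the first expression. If $d\ge J$, the colorings that use a level outside $\{1,\dots,J\}$ have total mass at most $k2^{-J}$. By \eqref{eq:norm}, their contribution lies between $0$ and $k2^{-J}\Delta^k(2k-1)!!$. Hence $\E\tau X^{2k}$ tends to the second expression along every sequence with $d\to\infty$, and
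\begin{equation}\label{eq:momrate}
|M_{2k}(\mu_d)-M_{2k}(\mu_\infty)|\ \le\ k\,2^{-d}\Delta^k(2k-1)!!.
\end{equation}
The third expression is the limit of $\E\tau Y_0^{2k}$.

All three are thus limits of moments of probability measures, and they are at most $\Delta^k(2k-1)!!$. By Carleman's criterion each defines a unique probability measure, and $\mu_d\to\mu_\infty$ weakly and in moments.

\subsection{Convergence in Probability and Almost Sure Convergence}\label{sec:prob}

We use truncation as in \cite{BDJ,BS}, concentration as in \cite{GZ}, and a weighted form of the Hsu--Robbins theorem \cite{HR}. Two standard inequalities are needed. Talagrand's inequality \cite{Ta} states that a convex $L$-Lipschitz function $G$ of independent variables bounded by $K$ satisfies $\p(|G-\E G|>t)\le C\exp(-ct^2/(KL)^2)$, with absolute constants. Bennett's inequality \cite[Theorem 2.9]{BLM} implies that for independent $Z_i\in[0,b]$ with $\sum\E Z_i^2\le v$, we have $\p(\sum(Z_i-\E Z_i)>t)\le(ev/(bt))^{t/b}$.

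\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Each row of $\D_d$ meets one copy of $A$ and one copy of each $B_j$. So $\D_d$ is itself patterned, with no variable more than $\Delta$ times in a row. Let $\xi_i$ be its independent variables, and let $\xi_i$ occupy $\omega_in^2$ positions. Then $\sum\omega_i=1$ and $\omega_i\le\Delta/n$.

Fix $\eta>0$. By truncating and standardizing, choose a bounded function $\varphi$ such that $\varphi(\xi_i)$ has mean $0$ and variance $1$ and $U_i=(\xi_i-\varphi(\xi_i))^2$ has mean at most $\eta$. Let $X'$ be $X$ with each $\xi_i$ replaced by $\varphi(\xi_i)$. Fix a rational $t$ and put $f(x)=|x-t|$.

\emph{The mean.} Expand $\E\tau (X')^q$ over closed paths. A path that uses some variable exactly once contributes $0$. A path that uses each of its variables exactly twice contributes the same as for Gaussian entries. Any other path uses at most $(q-1)/2$ distinct variables, so there are $O(n^{(q+1)/2})$ of them, uniformly in $d$. Thus $\E\tau(X')^q$ is within $O(n^{-1/2})$ of its Gaussian value.

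Every sequence of pairs $(N,d)$ with $n\to\infty$ has a subsequence on which $d$ is constant or tends to infinity. On such a subsequence, $\mu_d$ and the expected spectral measure of $X'$ converge in moments to the same determinate limit. Therefore
\begin{equation}\label{eq:mean}
\E\tau f(X')-\int f\,d\mu_d\ \longrightarrow\ 0\qquad(n\to\infty).
\end{equation}

\emph{Concentration.} The function $\tau f(X')$ is convex in the variables $\varphi(\xi_i)$. By the Hoffman--Wielandt inequality it is $\sqrt{\Delta/n}$-Lipschitz. Hence
\begin{equation}\label{eq:conc}
\p\big(|\tau f(X')-\E\tau f(X')|>\eta\big)\ \le\ Ce^{-c_\eta n}.
\end{equation}

\emph{Removing the truncation.} Hoffman--Wielandt also gives
\[
|\tau f(X)-\tau f(X')|^2\ \le\ \sum\omega_iU_i,
\]
and the right side has mean at most $\eta$. As $\eta$ is arbitrary, $\tau f(X)-\int f\,d\mu_d\to0$ in probability.

Suppose now that $p$ has a finite fourth moment, so that $\E U_1^2<\infty$. By Markov's inequality,
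\[
\p\Big(\max_i\omega_iU_i>\eta\Big)\ \le\ \sum_i\frac{\omega_i}{\eta}\,\E\big[U_1\mathbf 1_{U_1>\eta/\omega_i}\big]\ \le\ \frac1\eta\,\E\big[U_1\mathbf 1_{U_1>\eta n/\Delta}\big].
\]
Apply Bennett's inequality to $Z_i=\omega_iU_i\mathbf 1_{\omega_iU_i\le\eta}$, with $b=\eta$, deviation $2\eta$ and $v=\Delta\E U_1^2/n$. We obtain
\begin{equation}\label{eq:HR}
\p\Big(\sum\omega_iU_i>3\eta\Big)\ \le\ \frac1\eta\,\E\big[U_1\mathbf 1_{U_1>\eta n/\Delta}\big]+O_\eta(n^{-2}).
\end{equation}
The probabilities in \eqref{eq:conc} and \eqref{eq:HR} are thus at most $g(n)$, for a decreasing integrable function $g$ on $(0,\infty)$. Since
\[
\sum_{d\ge1}\sum_{N\ge1}g(2^dN)\ \le\ \sum_{d\ge1}2^{-d}\int_0^\infty g\ <\ \infty,
\]
the Borel--Cantelli Lemma applies to all pairs $(N,d)$ together. Letting $\eta\to0$ along a sequence, we get $\tau f(X)-\int f\,d\mu_d\to0$ almost surely.

Finally, for a measure $\nu$ with distribution function $F$, the function $t\mapsto\int|x-t|\,d\nu$ is convex with right derivative $2F(t)-1$. If such functions converge at all rational $t$ to the one belonging to $\nu$, the measures therefore converge weakly to $\nu$. Passing again to subsequences on which $d$ is constant or tends to infinity proves both assertions.
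\end{proof}

Applied to $\hB(n)$ alone, the same proof shows that $\mu_B$ is the limiting spectral measure of $\EB$.

\subsection{The Rate of Convergence in the Depth}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
By \eqref{eq:moments}, $\mu_\infty$ does not involve $\EA$. For the rate we use Klein's argument. Let $S$ and $S+Z$ be symmetric, with orthonormal eigenvectors $u_i$ and $u'_l$ and eigenvalues $\lambda_i$ and $\lambda'_l$. Then
\[
\tau\big(f(S+Z)-f(S)-f'(S)Z\big)=\frac1n\sum_{i,l}\langle u_i,u'_l\rangle^2\big(f(\lambda'_l)-f(\lambda_i)-f'(\lambda_i)(\lambda'_l-\lambda_i)\big),
\]
which has absolute value at most $\frac12\|f''\|_\infty\,\tau Z^2$.

Let $D>d$. Compare the disco of depth $D$ and base size $N$ with the disco of depth $d$ and base size $2^{D-d}N$. By \eqref{eq:levels}, each normalized matrix has the form $S+Z$ with the same $S=\sum_{j\le d}2^{-j/2}Y_j$. In both cases $Z$ is centered and independent of $S$, and $\E\tau Z^2=2^{-d}$. Both values of $\E\tau f$ are therefore within $2^{-d-1}\|f''\|_\infty$ of $\E\tau f(S)$.

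Let $N\to\infty$ and then $D\to\infty$. The integrals converge because $f$ grows at most quadratically and the fourth moments are bounded. This gives \eqref{eq:rate}.
\end{proof}

\section{Bounds on High Moments}\label{sec:high}

From now on $R_n$ refers to $\EB$.

\subsection{Upper Bound}

The following count is in the spirit of Schenker and Schulz-Baldes \cite{SSB}.

\begin{lem}\label{lem:cross}
If $|R_n|=o(n^3)$, then $w(\pi,\chi)=0$ whenever $\pi$ has a crossing and $\chi$ does not use $*$.
\end{lem}

\begin{proof}
Let the chords $a$ and $b$ cross. The four endpoints of the two steps of $b$ can be chosen in $o(n^3)$ ways. Delete the four steps of $a$ and $b$ from the closed path. Since they alternate, what remains is four paths, possibly of length zero, each with one endpoint already chosen. Follow each path from that endpoint. Each of the other $k-2$ chords offers at most $n$ choices when first met and at most $\Delta$ when met again. The total is $o(n^{k+1})$.
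\end{proof}

\subsection{Lower Bound}

\begin{lem}\label{lem:lower}
If $|R_n|$ is not $o(n^3)$, there is a $\rho>0$ such that $M_{2k}(\mu_B)\ge\rho(\rho/3)^k(2k-1)!!$ for all $k\ge1$.
\end{lem}

\begin{proof}
Some cell has at least $cn^3$ points for infinitely many $n$. Use its equation to eliminate $y'$. The inequalities that no longer involve $x,y,x'$ then hold for all large $n$. After division by $n$, the others define in the limit a polytope of positive volume, whose interior contains a closed cube. Since $\gamma n\in m\Z$, the residue of $y'$ is determined by those of $x,y,x'$, and it is the prescribed one because the cell is nonempty. So for large $n$, every $(x,y,x')$ with the prescribed residues in $n$ times this cube extends to a point of the cell.

Fix such an $x'$. Two admissible positions $(x,y)$ with the same value of $\pm x\pm y$ are equivalent to the same $(x',y')$, and so to each other. Hence $\sqrt n\,\hB(n)$ has an $s\times s$ submatrix $T$, with $s\ge\rho n$, which is a (nonsymmetric) Toeplitz matrix after possibly reversing its columns.

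Every term in Wick's formula is nonnegative. Thus $n^k\,\E\Tr\hB(n)^{2k}\ge\E\Tr(TT^T)^k$, and the right side does not increase if we make the diagonals $\xi_t$ of $T$ independent. For the orthonormal Fourier basis $(e_\theta)$ of $\mathbb C^s$,
\[
\Tr(TT^T)^k\ \ge\ \sum_\theta|\langle e_\theta,Te_\theta\rangle|^{2k},\qquad
\langle e_\theta,Te_\theta\rangle\ =\ \sum_{|t|<s}\Big(1-\frac{|t|}s\Big)\xi_te^{it\theta}.
\]
The last sum is a centered complex Gaussian with mean square at least $2s/3$. Its real or imaginary part has variance at least $s/3$. Therefore $\E\Tr(TT^T)^k\ge s(s/3)^k(2k-1)!!$, and we divide by $n^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}(1) and (2)]
There are at most $4^k$ noncrossing pairings of $[2k]$. If $|R_n|=o(n^3)$, Lemma \ref{lem:cross} and \eqref{eq:norm} bound the $2k$\textsuperscript{th} moments of $\mu_B$ and $\mu_\infty$ by $(4\Delta)^k$. Both then have bounded support.

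In the other case let $\nu$ be $\mu_B$, $\mu_d$ or $\mu_\infty$. Keeping only $\chi\equiv1$ in \eqref{eq:moments} shows that $M_{2k}(\nu)\ge2^{-k}M_{2k}(\mu_B)$. By Lemma \ref{lem:lower} and \eqref{eq:norm}, $(ck)^k\le M_{2k}(\nu)\le(Ck)^k$. Markov's inequality gives the upper tail bound. The Paley--Zygmund inequality gives
\[
\nu\big(x^{2k}>\tfrac12(ck)^k\big)\ \ge\ \frac{M_{2k}(\nu)^2}{4M_{4k}(\nu)}\ \ge\ e^{-C'k},
\]
and taking $k$ proportional to $t^2$ gives the lower tail bound. This proves (1).

Suppose $\mu_B$ or $\mu_\infty$ is the semicircle. By (1), $|R_n|=o(n^3)$, so crossing pairings have weight $0$. Hence $M_4(\mu_B)=2\lim\|V\|_2^2$, and $M_4(\mu_\infty)=2\lim\|\E[X^2]\|_2^2$ as $d\to\infty$. Both matrices have unit diagonal and nonnegative entries, and $\E[X^2]\ge\frac12\E[Y_1^2]$ entrywise. So if either fourth moment equals $2$, then $\|V-I\|_2\to0$. By Lemma \ref{lem:basic}(2), the even moments of both measures are then the Catalan numbers. This proves (2).
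\end{proof}

\section{Disco of Ensembles with Bounded Limiting Support}\label{sec:bounded}

In this section $|R_n|=o(n^3)$. We take $N=Q$, let $d\to\infty$, and write $U\approx U'$ when $\|U-U'\|_2\to0$. No generality is lost: the squared norm in \eqref{eq:selfsim} is a finite linear combination of traces $\tau W(\pi,\chi)$, so by Lemma \ref{lem:weights} its limit may be computed along these sizes. The same applies to $\|V-I\|_2^2$.

For $Y=Y_j$ or $Y=X$, let $F_k(Y)$ be the part of the Wick expansion of $\E[Y^{2k}]$ that comes from noncrossing pairings. Let $P_k(Y)$ be the part of $F_k(Y)$ in which $1$ is paired with $2k$. These are symmetric matrices whose operator norms are bounded in terms of $k$ and $\Delta$. They obey the usual recursion for operator-valued semicircular laws (see \cite{ROBS}):
\begin{equation}\label{eq:rec}
F_0=I,\qquad P_k(Y)=\E[YF_{k-1}(Y)Y],\qquad F_k=\sum_{i=1}^kP_iF_{k-i}.
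\end{equation}
By Lemma \ref{lem:cross}, $\tau F_k(Y_j)\to M_{2k}(\mu_B)$ and $\tau F_k(X)\to M_{2k}(\mu_\infty)$.

The next identity expresses $\tau F_{2k}$ through $P_1,\dots,P_k$ alone.

\begin{lem}\label{lem:centroid}
For $Y=Y_j$ or $Y=X$,
\begin{equation}\label{eq:centroid}
\tau F_{2k}\ =\ 2k\,\|P_k\|_2^2+\sum_{s\ge3}\frac{4k}{s}\sum_{\substack{i_1+\dots+i_s=2k\\ 1\le i_1,\dots,i_s\le k}}\tau(P_{i_1}\cdots P_{i_s}).
\end{equation}
Each product in the last sum contains $P_k$ at most once.
\end{lem}

\begin{proof}
Draw a noncrossing pairing of $4k$ points in a disc. Its $2k$ chords cut the disc into $2k+1$ regions, which are the vertices of a tree. A tree with $2k+1$ vertices has a unique centroid, that is, a unique vertex whose removal leaves components with at most $k$ vertices. So there is exactly one region each of whose bounding chords cuts off at most $k$ chords, counting itself.

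If this region has $s$ bounding chords, it contains $s$ of the $4k$ arcs between consecutive points. Mark one of these $s$ arcs, giving each choice weight $1/s$, and rotate the mark to the arc between $4k$ and $1$. Traces are unchanged, and every pairing whose centroid contains that arc arises $4k$ times. Such a pairing is a concatenation of $s$ blocks with $i_1,\dots,i_s\le k$ chords, in each of which the first point is paired with the last. Summing over the blocks gives $\tau(P_{i_1}\cdots P_{i_s})$.

The case $s=1$ is impossible, and $s=2$ forces $i_1=i_2=k$. If $s\ge3$, at most one index equals $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}(3)]
By Lemmas \ref{lem:weights} and \ref{lem:basic}(1), the limit
\[
\varepsilon_k\ =\ \lim\|P_k(Y_j)-P_k(Y_{j+1})\|_2^2
\]
exists and is the same for all $j\ge0$.

\emph{Reformulating \eqref{eq:selfsim}.} The quantity $\|W(\pi,\chi)\|_2^2$ is the trace belonging to $\pi$ followed by its mirror image. If $\pi$ has a crossing and $\chi\equiv j$, it tends to $0$ by Lemma \ref{lem:cross}. Hence $\E[Y_j^{2k}]\approx F_k(Y_j)$, and \eqref{eq:selfsim} says that $F_k(Y_0)\approx F_k(Y_1)$ for all $k$. By \eqref{eq:rec}, the $F_k$ and the $P_k$ are polynomials in one another. So \eqref{eq:selfsim} holds if and only if every $\varepsilon_k$ is $0$.

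\emph{Comparing $X$ with its levels.} Suppose $\varepsilon_i=0$ for all $i<k$. For these $i$ and every fixed $j$, we have $P_i(Y_j)\approx P_i(Y_1)$ and $F_i(Y_j)\approx F_i(Y_1)$. We claim that
\begin{equation}\label{eq:claim}
P_i(X)\approx P_i(Y_1)\quad(i<k),\qquad P_k(X)\ \approx\ \overline P_k:=\sum_{j=1}^d2^{-j}P_k(Y_j).
\end{equation}
For deterministic $U$ and $U'$, Cauchy--Schwarz and $\|\E[Y_j^2]\|\le\Delta$ give $|\E\tau(U'Y_jUY_j)|\le\Delta\|U\|_2\|U'\|_2$. The map $U\mapsto\E[Y_jUY_j]$ therefore preserves $\approx$. Moreover,
\[
P_i(X)\ =\ \sum_{j\in\{1,\dots,d,*\}}\alpha_j\,\E[Y_jF_{i-1}(X)Y_j],
\]
and the levels outside $\{1,\dots,J\}$ contribute $O(2^{-J})$ in norm. So if $i\le k$ and $F_{i-1}(X)\approx F_{i-1}(Y_1)$, then $P_i(X)\approx\overline P_i$. For $i<k$ we have $\overline P_i\approx P_i(Y_1)$. Induction on $i$ using \eqref{eq:rec} now proves \eqref{eq:claim}.

\emph{Sufficiency.} If every $\varepsilon_k$ vanishes, \eqref{eq:claim} gives $F_k(X)\approx F_k(Y_1)$ for all $k$. Thus $\mu_\infty=\mu_B$.

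\emph{Necessity.} Let $k$ be the least index with $\varepsilon_k>0$. By Lemma \ref{lem:centroid} and \eqref{eq:claim}, for $Y=X$ and for each $Y=Y_j$,
\[
\tau F_{2k}(Y)\ =\ 2k\|P_k(Y)\|_2^2+\Psi(P_k(Y))+o(1).
\]
Here $\Psi$ is a single affine function, built from $P_1(Y_1),\dots,P_{k-1}(Y_1)$, which is uniformly Lipschitz for $\|\cdot\|_2$. Average the identities for $Y_j$ with weights $2^{-j}$ and subtract the identity for $X$. The affine terms cancel in the limit, leaving
\begin{align*}
M_{4k}(\mu_B)-M_{4k}(\mu_\infty)\ &=\ 2k\lim\Big(\sum_{j=1}^d2^{-j}\|P_k(Y_j)\|_2^2-\|\overline P_k\|_2^2\Big)\\
&=\ 2k\lim\sum_{1\le j<j'\le d}2^{-j-j'}\|P_k(Y_j)-P_k(Y_{j'})\|_2^2\ \ge\ \frac{k\varepsilon_k}{4}.
\end{align*}
Hence $\mu_\infty\ne\mu_B$.

\emph{No local repetition.} If $\mu_B$ is the semicircle, part (2) gives $\mu_\infty=\mu_B$. Conversely, assume \eqref{eq:selfsim} and that there is no local repetition. By Lemmas \ref{lem:basic}(2) and \ref{lem:cross}, it suffices to show that $V\approx I$.

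Set $y'=y$ in the equation of a cell. The equation then either determines $y$ or does not involve $y$. Hence $V_{xx'}=O(1/n)$ off a finite set of lines $x\pm x'=\gamma n+\delta$, and these small entries are negligible in $\|\cdot\|_2$. Applying \eqref{eq:selfsim} with $k=1$ a total of $r$ times shows that the entries of $V$ outside the $2^r$ diagonal blocks of size $n_r$ are negligible too.

It remains to consider the lines inside these blocks. A line $x+x'=\gamma n+\delta$ meets at most one block, and so contributes at most $2^{-r}$ to $\|V-I\|_2^2$. A line $x-x'=\gamma n+\delta$ with $\gamma\neq0$ misses all blocks for large $n$ once $2^{-r}<|\gamma|$. A line $x-x'=\delta\ne0$ contributes $o(1)$, because there is no local repetition. Thus $\lim\|V-I\|_2^2=O(2^{-r})$ for all large $r$, and the limit is $0$.
\end{proof}

\begin{rek}
The last hypothesis cannot be dropped. Let $G$ be a Wigner matrix and $\mathbf J$ the $2\times2$ matrix of ones. The linear ensembles $G\otimes\mathbf J$ and $\mathbf J\otimes G$ have the same $\mu_B$, namely the average of a point mass at $0$ and a semicircle of variance $2$. The first satisfies \eqref{eq:selfsim}, so $\mu_\infty=\mu_B$. The second has no local repetition, so $\mu_\infty\ne\mu_B$.
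\end{rek}

\section{Disco of Periodic Ensembles}\label{sec:periodic}

Let $\EB$ be periodic. Put $\Lambda(u)=\max(1-|u|,0)$ and $\Phi=\Lambda*\Lambda$. Then $\Phi(0)=2/3$, $\Phi(\pm1)=1/6$, and $\Phi$ vanishes outside $(-2,2)$.

\subsection{The Fourth Moment}

Give two chords the levels $0$ and $r\ge0$. Let $v_r$ be the weight when they do not cross, and $q_r$ the weight when they do. By \eqref{eq:moments}, Lemma \ref{lem:basic}(1) and $\sum_{j\ge1}4^{-j}=1/3$,
\begin{equation}\label{eq:M4}
M_4(\mu_B)=2v_0+q_0,\qquad M_4(\mu_\infty)=\frac13(2v_0+q_0)+\frac23\sum_{r\ge1}2^{-r}(2v_r+q_r).
\end{equation}

\begin{lem}\label{lem:v}
We have $v_r\le v_0$ for all $r$. If $\gamma<1$, the inequality is strict for large $r$. If $\gamma\ge1$, then $\|V-I\|_2\to0$.
\end{lem}

\begin{proof}
Since $v_r=\lim\tau(\E[Y_0^2]\,\E[Y_r^2])$, Cauchy--Schwarz gives $v_r\le v_0$. For both types, $V_{xx'}$ is the indicator of $x\equiv x'\pmod{c_n}$, up to an error $O(1/n)$. If $\gamma\ge1$, this indicator has $O(1)$ nonzero entries off the diagonal. If $\gamma<1$, it has at least $cn$ of them, so $v_0>1$. When $2^{-r}<\gamma$ and $n$ is large, none of them lies in a diagonal block of size $n_r$, so $v_r=1$.
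\end{proof}

\begin{lem}\label{lem:q}
For Toeplitz type, $q_0=m^{-2}\sum_{h\in\Z}\Phi(h\gamma)$ and $q_r\le q_0$ for all $r$. If $r\ge1$ and $2^r\gamma\ge4$, then $q_r=1/(3m^2)<q_0$.
\end{lem}

\begin{proof}
Let the steps $(x_0,x_1)$ and $(x_2,x_3)$ have level $r$, and the steps $(x_1,x_2)$ and $(x_3,x_0)$ level $0$. Put $t=x_1-x_0$, $t'=x_2-x_3$ and $\ell=n_r$. Let $u$ and $u'$ be the corresponding differences of local coordinates at level $r$.

Condition \eqref{eq:T2} confines $t-t'$ to boundedly many values, for either chord. Condition \eqref{eq:T1} similarly confines $t+t'$ for the chord of level $r$, and $x_0+x_1-x_2-x_3$ for the chord of level $0$. These three linear forms are independent. So apart from $O(n^2)$ paths both chords use \eqref{eq:T2}, which means
\begin{equation}\label{eq:qcond}
t\equiv t'\ (\mathrm{mod}\ c_n),\qquad u\equiv u'\ (\mathrm{mod}\ c_\ell),\qquad x_0\equiv x_1\equiv x_3\ (\mathrm{mod}\ m).
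\end{equation}
The weight is the limit of the number of such paths divided by $n^2\ell$. The last condition contributes a factor $m^{-2}$.

For $r=0$ the first two conditions coincide. There are $n\Lambda(t/n)$ steps with difference $t$. Summing over $t-t'=hc_n$ gives the formula for $q_0$.

For $r\ge1$ a step moves to an adjacent block, so $t=\pm\ell+u$. The number of steps with difference $t$ is $\frac n2\big(\Lambda(t/\ell-1)+\Lambda(t/\ell+1)\big)$. Dropping the middle condition in \eqref{eq:qcond} and writing $g=2^r\gamma$, we find
\begin{equation}\label{eq:qbound}
q_r\ \le\ \frac1{4m^2}\sum_{h\in\Z}\big(2\Phi(hg)+\Phi(hg+2)+\Phi(hg-2)\big).
\end{equation}
Let $\Lambda_g$ be the $g$-periodization of $\Lambda$. Then $\sum_h\Phi(hg+z)=\int_0^g\Lambda_g(y)\Lambda_g(y+z)\,dy$, which by Cauchy--Schwarz is largest at $z=0$. Since $g\Z\subset\gamma\Z$, we get $q_r\le m^{-2}\sum_h\Phi(hg)\le q_0$.

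The term $h=0$ of \eqref{eq:qbound} equals $1/(3m^2)$. It is attained in full, because $t=t'$ implies $u=u'$. When $g\ge4$ all other terms vanish. Finally, $q_0\ge2/(3m^2)$.
\end{proof}

The parity rule below is familiar for a single Hankel matrix \cite{BDJ,BS}; a rank argument of this kind appears in \cite{DFJ}.

\begin{lem}\label{lem:parity}
For Hankel type and $\chi$ not using $*$, we have $w(\pi,\chi)=0$ unless every chord joins an odd position to an even one. In particular, $q_r=0$ for all $r$.
\end{lem}

\begin{proof}
Put $z_s=x_{s-1}+x_s$. A chord $\{s,t\}$ confines $z_s-z_t$ to boundedly many values. If these $k$ forms are independent, there are only $O(n^k)$ closed paths. Up to scalars, the only linear relation among the $z_s$ is $\sum(-1)^sz_s=0$. This relation is a combination of the $z_s-z_t$ only if every chord joins opposite parities.
\end{proof}

\subsection{The Sixth Moment}

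Of the six pairings of $[6]$ that join odd to even positions, five are noncrossing. The remaining one is $\pi_0=\{\{1,4\},\{2,5\},\{3,6\}\}$.

\begin{lem}\label{lem:six}
For Hankel type, $w(\pi_0,\chi)\le w(\pi_0,0)$ for every $\chi:\pi_0\to\N$, and the inequality is strict for some $\chi$.
\end{lem}

\begin{proof}
Write each index as $m(\tilde x-1)+a$ with $a\in[m]$. Two positions are equivalent exactly when their unordered pairs of values $a$ agree and their sums of values $\tilde x$ agree modulo $c_n/m$. So $w(\pi_0,\chi)$ is the weight for an ensemble with $m=1$, times a positive factor independent of $\chi$. We may therefore assume $m=1$. By Lemma \ref{lem:basic}(1), we may also assume that $\{1,4\}$, $\{2,5\}$, $\{3,6\}$ have levels $0$, $r$, $s$ with $r,s\ge0$. Call the weight $h(r,s)$.

Let $n_rL_r(x,x')$ be the number of pairs $(y,y')$ for which $(x,y)$ and $(x',y')$ carry the same variable of $Y_r$. The function $L_r$ is the function $L_0$ for size $n_r$, evaluated at local coordinates. Given $(x_2,x_5)$, the chord $\{2,5\}$ allows $n_rL_r(x_2,x_5)$ choices of $(x_1,x_4)$, and the chord $\{3,6\}$ allows $n_sL_s(x_2,x_5)$ choices of $(x_3,x_0)$. Ignoring the chord $\{1,4\}$, we obtain
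\[
h(r,s)\ \le\ \limsup\ \frac1{n^2}\sum_{x,x'}L_r(x,x')L_s(x,x').
\]
When $r=s=0$ the three constraints are
\[
x_0+x_1\equiv x_3+x_4,\qquad x_1+x_2\equiv x_4+x_5,\qquad x_2+x_3\equiv x_5+x_0\pmod{c_n},
\]
and any two imply the third. So nothing was ignored in that case, and $h(0,0)=\lim n^{-2}\sum L_0^2$. This also equals $\lim n^{-2}\sum L_r^2$ for every $r$, and Cauchy--Schwarz gives $h(r,s)\le h(0,0)$. Moreover $h(0,0)>0$, since $L_0(x,x')\ge\Lambda((x-x')/n)$.

Now take $r=0$. The first two congruences still hold, and therefore so does the third. There are $nn_s$ choices of $(x_2,x_3)$. The sum $x_5+x_0$ then takes $O(1)$ values and $|x_5-x_0|<2n_s$, which leaves $O(n_s)$ choices of $(x_5,x_0)$. There are $O(n)$ choices of $(x_1,x_4)$. Dividing by $n^3n_s$ gives $h(0,s)=O(2^{-s})$, which is less than $h(0,0)$ for large $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:periodic}]
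For Toeplitz type, insert Lemmas \ref{lem:v} and \ref{lem:q} into \eqref{eq:M4}. For Hankel type with $\gamma<1$, insert Lemmas \ref{lem:v} and \ref{lem:parity}. For Hankel type with $\gamma\ge1$, Lemmas \ref{lem:basic}(2), \ref{lem:v} and \ref{lem:parity} give
\[
M_6(\mu_B)=5+w(\pi_0,0),\qquad M_6(\mu_\infty)=5+\sum_{\chi:\pi_0\to\N}\alpha(\chi)\,w(\pi_0,\chi).
\]
The $\alpha(\chi)$ are positive and sum to $1$, so Lemma \ref{lem:six} completes the proof.
\end{proof}

\subsection{Exact Values}

We first verify Table \ref{tab}. In each row $\gamma\ge1$, so every $v_r$ equals $1$. For Toeplitz matrices $\gamma=2$, and Lemma \ref{lem:q} gives $q_0=2/3$ and $q_r=1/3$ for $r\ge1$.

In the other rows $\gamma=1$, so $q_0=1/m^2$ and $q_r=1/(3m^2)$ for $r\ge2$. For $r=1$ we must examine the terms $h=\pm1$ of \eqref{eq:qbound}, which together equal $1/(3m^2)$. For these terms $|t-t'|=c_{2\ell}\ge2\ell-1$, so $t$ and $t'$ have opposite signs and $t-t'=\pm2\ell+u-u'$.
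\begin{itemize}
\item For circulant and block circulant matrices $c_{2\ell}=2\ell$, so $u=u'$. The middle condition of \eqref{eq:qcond} holds, and $q_1=2/(3m^2)$.
\item For PST matrices $c_{2\ell}=2\ell-1$, so $|u-u'|=1$. The middle condition fails, and $q_1=1/3$.
\end{itemize}
Substituting into \eqref{eq:M4} gives the table.

\begin{proof}[Proof of Corollary \ref{cor:examples}]
In every computation below, noncrossing pairings have weight $1$ by Lemmas \ref{lem:basic}(2) and \ref{lem:v}. So $M_4(\mu_d)$ is $2$ plus the average crossing weight.

(1) Equal levels have crossing weight $1$, and distinct levels in $\{1,\dots,d\}$ have crossing weight $1/3$. For the levels $j$ and $*$, remove the factors $\sigma$ as in Lemma \ref{lem:basic}(1). This leaves a PST matrix of size $n'=2^{d-j}N$ crossing $I_{2^{d-j}}\otimes A$.

If $j=d$, the weight is $q_0=1$. If $j<d$, argue as in Lemma \ref{lem:q}. Now $|t|,|t'|\le N-1$, so $t\equiv t'\pmod{n'-1}$ forces $t=t'$. There are $n'\Lambda(t/N)$ steps with difference $t$, and the weight is $\Phi(0)=2/3$. With $z=2^{-d}$, we obtain
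\begin{align*}
M_4(\mu_d)\ &=\ 2+\frac{1-z^2}3+\frac13\Big((1-z)^2-\frac{1-z^2}{3}\Big)+3z^2+\frac43z(1-2z)\\
&=\ \frac{23}9+\frac23z+\frac49z^2.
\end{align*}
Expanding the cosine and using \eqref{eq:momrate} for the higher moments,
\[
\int\cos(\theta x)\,d(\mu_d-\mu_\infty)(x)\ \ge\ 2^{-d}\Big(\frac{\theta^4}{36}-\sum_{k\ge3}\frac{k(\Delta\theta^2/2)^k}{k!}\Big).
\]
The bracket is positive for a small fixed $\theta>0$.

(2) For $d=1$ we have $M_4(\mu_1)=2+\frac14(q_{AA}+q_{BB}+2q_{AB})$, where the $q$'s are the crossing weights of the indicated patterns of size $N$.

Let $A$ be PST and $B$ symmetric circulant. Both have limiting fourth moment $3$. As in Lemma \ref{lem:q}, the mixed crossing requires $t\equiv t'$ modulo both $N$ and $N-1$, so $t=t'$ and $q_{AB}=2/3$. Hence $M_4(\mu_1)=17/6<3$, and the conjectured lower bound fails.

Let $A$ be $3$-block circulant and $B$ reverse circulant. Their limiting fourth moments are $19/9$ and $2$. The constraint from $B$ is $x_1+x_2\equiv x_3+x_0\pmod N$, which has $N^3$ solutions. It is exactly the first half of \eqref{eq:T1} for the steps $(x_0,x_1)$ and $(x_2,x_3)$ of $A$. The second half, $x_0\equiv x_2\pmod3$, holds for a third of the solutions, while \eqref{eq:T2} adds only $O(N^2)$. So $q_{AB}=1/3$ and $M_4(\mu_1)=79/36>19/9$. The conjectured upper bound fails.

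(3) Let $A$ be PST. Let $B$ be symmetric circulant when its size is a perfect square, and PST otherwise. Both ensembles have Gaussian limits. By Theorem \ref{thm:main}, $\mu_{\D_1}$ converges along the squares and along the nonsquares. By (2) and (1), the two limits have fourth moments $17/6$ and $3$.
\end{proof}

\section{Future Work}\label{sec:future}

Theorem \ref{thm:main} constructs $\mu_\infty$ for every linear ensemble. We have decided whether $\mu_\infty=\mu_B$ only when $\mu_B$ has bounded support or $\EB$ is periodic. We expect the periodic case to be typical of the rest, but have not proved this.

\begin{conj}
If $\EB$ is linear and $\mu_B$ has unbounded support, then $\mu_\infty\ne\mu_B$.
\end{conj}

Some restriction on the pattern is necessary. For sizes that are powers of $2$, index rows and columns by binary strings, and let an entry depend only on the bitwise sum of its two indices. The Walsh basis diagonalizes these matrices, and the limit is Gaussian. When $A$ also has this pattern, so does every $\D_d$, and the Gaussian is preserved at all depths.

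It would also be interesting to describe $\mu_\infty$ for PST or circulant matrices by some means other than its moments, and to find the exact constant in its Gaussian tail.

\end{document}
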